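# Short Proofs of the Boundedness and Stability Theorems for Gaussian Bethe Free Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Cseke and Heskes that determines when the fractional Bethe free energy of a Gaussian model is bounded from below. The proof consists of two inequalities. The upper bound is a direct substitution, and the lower bound comes from deleting the edge with the weakest correlation. Together they cover all edge-dependent fractional parameters and all three cases of the theorem, including the critical case, in which the original argument examines only rays. We also shorten the proof of the companion theorem, by which stable fixed points of Gaussian message passing are local minima of the free energy. Here we remove both the determinant identity and the Schur complement of the Hessian.

## 1. Introduction

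Marginal distributions in large probabilistic models are often approximated by minimizing the Bethe free energy, whose stationary points correspond to the fixed points of the message passing algorithm (Yedidia, Freeman, & Weiss, 2000). The fractional free energies of Wiegerinck and Heskes (2003) extend this method by giving each edge a parameter $\alpha_{ij}>0$. In Gaussian models these functions can be unbounded from below (Welling & Teh, 2001), so the first question is when the minimization problem has a finite value.

The answer is the main theorem of Cseke and Heskes (2008; 2011, Theorem 1). Apart from a critical case, which is decided by the sum of the $\alpha_{ij}^{-1}$, the free energy is bounded from below exactly when the model is pairwise normalizable in the sense of Malioutov, Johnson, and Willsky (2006). Their proof solves the stationarity equations for the edge covariances and substitutes the resulting radicals into the free energy. It then obtains a lower bound by letting $\alpha\to\infty$, and expands the substituted function along the Perron direction. In the critical case, boundedness is inferred from the behavior along rays, a step that needs an additional uniform estimate (see Section 3). We know of no other proof of the full statement.

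Our proof eliminates no variables, solves no stationarity equations and takes no limit in $\alpha$. From Cseke and Heskes we keep the Perron direction and the use of $\log x\le x-1$. The new step is to single out the edge with the weakest correlation and to use the classical fact that deleting an edge strictly lowers the Perron eigenvalue. This gives one lower bound, valid on the whole domain, that settles both bounded cases.

A second line of work relates local minima to stability. Heskes (2003) showed that, in discrete models, stable fixed points of message passing are local minima of the Bethe free energy. Watanabe and Fukumizu (2009) derived this from a Schur complement of the Hessian, a determinant formula of Ihara–Bass type and a continuity argument. Their method was extended to Gaussian models by Cseke and Heskes (2011) and by Watanabe and Fukumizu (2011). More recently, Watanabe (2026) studied the number and the Morse indices of the Gaussian fixed points for $\alpha=1$, using a Bethe function reduced to the node variances.

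We keep the continuity argument of Watanabe and Fukumizu and replace their other two steps by a short calculation with a null vector. Passing between eigenvectors of non-backtracking matrices and null vectors of the node-indexed "Bethe Hessian" is a known technique in spectral clustering (e.g., Saade, Krzakala, & Zdeborová, 2014; Dall'Amico, Couillet, & Tremblay, 2020, Appendix C.1). We apply this idea to the full Hessian, so that the node-indexed matrix never has to be computed.

Section 2 fixes the notation. Section 3 proves the boundedness theorem and depends only on Section 2.1. Section 4 proves the stability theorem, and Section 5 concludes. The Appendix proves the two standard facts about non-negative matrices that we use.

## 2. Free Energies and Messages in Gaussian Models

Let $p(\boldsymbol x)\propto\exp\{\boldsymbol h^T\boldsymbol x-\frac12\boldsymbol x^T\boldsymbol Q\boldsymbol x\}$ on $\mathbb R^n$, with $\boldsymbol Q$ positive definite. After rescaling the variables, $\boldsymbol Q=\boldsymbol I+\boldsymbol R$, where $\boldsymbol R$ is symmetric with zero diagonal. We write $|\boldsymbol R|$ for the matrix with entries $|R_{ij}|$.

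The graph of the model has an edge $i\sim j$ whenever $R_{ij}\ne0$. The set of neighbors of $i$ is $\partial i$ and its size is $n_i$. A sum $\sum_{i\sim j}$ counts each undirected edge once.

### 2.1 The Fractional Bethe Free Energy

The approximate marginals have means $\boldsymbol m$, variances $v_i>0$ and edge covariances $v_{ij}=c_{ij}\sqrt{v_iv_j}$, with correlations $|c_{ij}|<1$. We collect the $v_i$ and $v_{ij}$ in a symmetric matrix $\boldsymbol V$, whose other entries are zero. Its $2\times2$ block on the edge $i\sim j$ is denoted by $\boldsymbol V_{ij}$. Only these blocks are required to be positive definite.

Up to an additive constant, the fractional Bethe free energy (Cseke & Heskes, 2011, Equation 11) is

$$
F_{\boldsymbol\alpha}(\boldsymbol m,\boldsymbol V)=-\boldsymbol h^T\boldsymbol m+\tfrac12\boldsymbol m^T\boldsymbol Q\boldsymbol m+\tfrac12 f(\boldsymbol V),
$$

where

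$$
f(\boldsymbol V)=\operatorname{tr}(\boldsymbol Q\boldsymbol V)-\sum_{i\sim j}\frac1{\alpha_{ij}}\log(1-c_{ij}^2)-\sum_k\log v_k \tag{1}
$$

and

$$
\operatorname{tr}(\boldsymbol Q\boldsymbol V)=\sum_kv_k+2\sum_{i\sim j}R_{ij}c_{ij}\sqrt{v_iv_j}. \tag{2}
$$

Since $\boldsymbol Q$ is positive definite, $F_{\boldsymbol\alpha}$ is bounded from below if and only if $f$ is. Likewise, the Hessian of $F_{\boldsymbol\alpha}$ is positive definite if and only if that of $f$ is. All derivatives of $f$ are taken in the coordinates $v_i$ and $v_{ij}$.

### 2.2 The Fractional Message Passing Algorithm

For message passing we take $\alpha_{ij}=\alpha$, as do Cseke and Heskes (2011). Each directed edge $ij$ carries a message with parameters $(\eta_{ij},\lambda_{ij})$. Fix numbers $\gamma_{ij}$ with $\sum_{j\in\partial i}\gamma_{ij}=1$ and put

$$
a_{ij}=\alpha\gamma_{ij}+\sum_{l\in\partial i}\lambda_{il}-\alpha\lambda_{ij},\qquad
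b_{ij}=\alpha\gamma_{ij}h_i+\sum_{l\in\partial i}\eta_{il}-\alpha\eta_{ij}. \tag{3}
$$

With damping $\epsilon\in(0,1]$, the updates are

$$
\begin{aligned}
\lambda_{ij}^{new}&=(1-\epsilon)\lambda_{ij}+\epsilon\left(\gamma_{ij}-\alpha R_{ij}^2/a_{ji}\right),\\
\eta_{ij}^{new}&=(1-\epsilon)\eta_{ij}+\epsilon\left(\gamma_{ij}h_i-R_{ij}b_{ji}/a_{ji}\right).
\end{aligned} \tag{4}
$$

The approximate marginal $q_{ij}$ has precision matrix and linear coefficient

$$
\begin{bmatrix}a_{ij}&\alpha R_{ij}\\ \alpha R_{ij}&a_{ji}\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}b_{ij}\\ b_{ji}\end{bmatrix}. \tag{5}
$$

We consider only fixed points at which every $q_{ij}$ is normalizable, since the free energy is undefined otherwise. A fixed point is *stable* if the Jacobian of (4) there has spectral radius less than one.

## 3. Boundedness of the Gaussian Bethe Free Energy

In this section we bound $f$ from above along one curve and from below everywhere. Let the graph be connected. If $n=1$, then $f=v_1-\log v_1\ge1$, so we assume $n\ge2$.

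For an edge $e$, let $|\boldsymbol R|_e$ be $|\boldsymbol R|$ with the two entries belonging to $e$ set to zero. Define

$$
\rho=\lambda_{max}(|\boldsymbol R|),\qquad \mu=\max_e\lambda_{max}(|\boldsymbol R|_e),\qquad B=\sum_{i\sim j}\alpha_{ij}^{-1}.
$$

We use two standard facts (Lemma A1): the eigenvalue $\rho$ has a unit eigenvector $\boldsymbol u$ with positive entries, and $\mu<\rho$.

**Theorem 1.** (Cseke & Heskes, 2008, 2011) *For a connected Gaussian model and any $\boldsymbol\alpha>\boldsymbol 0$, the free energy $F_{\boldsymbol\alpha}$ is*

*(1) bounded from below when $\rho<1$,*

*(2) unbounded from below when $\rho>1$,*

*(3) when $\rho=1$, bounded from below if and only if $B\ge n$, that is, $\sum_i\sum_{j\in\partial i}\alpha_{ij}^{-1}\ge2n$.*

*Proof:*

*The unbounded cases.* For $t>1$, take $v_k=tu_k^2$ and $c_{ij}=-\operatorname{sign}(R_{ij})(1-1/t)$. Then $\operatorname{tr}(\boldsymbol Q\boldsymbol V)=t-(t-1)\rho$ and $1-c_{ij}^2\ge1/t$, so

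$$
f(\boldsymbol V)\le(1-\rho)\,t+(B-n)\log t+\rho-\sum_k\log u_k^2. \tag{6}
$$

As $t\to\infty$, this tends to $-\infty$ if $\rho>1$, and also if $\rho=1$ and $B<n$.

*The bounded cases.* Let $\rho\le1$ and let $\boldsymbol V$ be arbitrary. Put $c=\min_{i\sim j}|c_{ij}|$ and let $e$ be an edge attaining this minimum. For every edge,

$$
|R_{ij}c_{ij}|\le\big[\,c\,|\boldsymbol R|+(1-c)\,|\boldsymbol R|_e\,\big]_{ij},
$$

because the right hand side is $c|R_{ij}|$ on $e$ and $|R_{ij}|$ elsewhere. Bounding the quadratic forms of these two matrices at $\sqrt{\boldsymbol v}$ by their largest eigenvalues, we get from (2)

$$
\operatorname{tr}(\boldsymbol Q\boldsymbol V)\ge\delta\sum_kv_k,\qquad\text{where }\ \delta=1-c\rho-(1-c)\mu>0.
$$

Since $\delta v_k-\log v_k\ge1+\log\delta$ and $c_{ij}^2\ge c^2$, it follows that

$$
f(\boldsymbol V)\ge n+n\log\delta-B\log(1-c^2). \tag{7}
$$

If $\rho<1$, then $\delta\ge1-\rho$, so $f(\boldsymbol V)\ge n+n\log(1-\rho)$.

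If $\rho=1$ and $B\ge n$, then $\delta=(1-c)(1-\mu)$, so

$$
f(\boldsymbol V)\ge n+n\log\frac{(1-c)(1-\mu)}{1-c^2}\ge n+n\log\frac{1-\mu}{2}.\qquad\square
$$

For $\rho=1$, the original proof checks the ray $\sqrt{\boldsymbol v}=t\boldsymbol u$ and notes that a quadratic term dominates in every other direction. This alone does not imply boundedness. For instance, $y^2-\frac{y^2}{1+y^2}\log(1+x^2)$ vanishes on the axis $y=0$ and grows quadratically along every other ray from the origin, yet it is unbounded from below on the line $y=1$. Inequality (7) supplies the required uniform estimate.

The same calculation shows that the weakest correlation determines the smallest attainable free energy, up to constants that do not depend on $\boldsymbol\alpha$.

**Property 1.** *Let $\rho\le1$ and $0\le c<1$, and let $g(c)$ be the infimum of $f$ over all $\boldsymbol V$ with $\min_{i\sim j}|c_{ij}|=c$. Then*

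$$
n\log(1-\mu)\;\le\; g(c)-\big[n+n\log(1-c\rho)-B\log(1-c^2)\big]\;\le\;-\sum_k\log(nu_k^2).
$$

*Proof:* Since $\mu\ge0$ and $1-c\le1-c\rho$, we have $\delta\ge(1-\mu)(1-c\rho)$, and (7) gives the first inequality. For the second, evaluate $f$ at $v_k=nu_k^2/(1-c\rho)$ and $c_{ij}=-\operatorname{sign}(R_{ij})\,c$. □

For $\rho=1$ this gives $g(c)=(n-B)\log(1-c)+O(1)$ as $c\to1$, which explains the threshold $B=n$.

**Example** Take a triangle with $R_{ij}=1/2$ and $\alpha_{ij}=\alpha$. The eigenvalues of $\boldsymbol Q$ are $2,\frac12,\frac12$, so the model is valid, and $\rho=1$. Since $B=3/\alpha$, the free energy is bounded from below exactly when $\alpha\le1$. □

## 4. Stability of Message Passing in Gaussian Models

We now take $\alpha_{ij}=\alpha$. Both the stability of a fixed point and the curvature of $f$ are governed by the matrix $\boldsymbol N(\boldsymbol V)$, which acts on vectors indexed by directed edges as

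$$
[\boldsymbol N(\boldsymbol V)\boldsymbol y]_{ij}=c_{ij}^2\Big(\frac1\alpha\sum_{k\in\partial j}y_{jk}-y_{ji}\Big). \tag{8}
$$

This is the matrix $\alpha^{-1}\operatorname{diag}(\boldsymbol c(\boldsymbol V)^2)\boldsymbol{\mathcal M}(\alpha)$ of Cseke and Heskes (2011).

We also need the gradient of $f$. Index the rows and columns of $\boldsymbol V_{ij}$ by $i$ and $j$. From $1-c_{ij}^2=\det\boldsymbol V_{ij}/(v_iv_j)$ we obtain

$$
\frac{\partial f}{\partial v_{ij}}=2R_{ij}-\frac2\alpha[\boldsymbol V_{ij}^{-1}]_{ij},\qquad
\frac{\partial f}{\partial v_i}=1-\frac1{v_i}+\frac1\alpha\sum_{j\in\partial i}\Big(\frac1{v_i}-[\boldsymbol V_{ij}^{-1}]_{ii}\Big). \tag{9}
$$

### 4.1 Fixed Points and Their Linearization

The next lemma is known (Yedidia et al., 2000; Wiegerinck & Heskes, 2003; Cseke & Heskes, 2011, Section 4.1). We verify it to keep the account self-contained.

**Lemma 1.** *The approximate marginals at a fixed point of (4) define a stationary point $(\boldsymbol m,\boldsymbol V)$ of $F_\alpha$. The Jacobian of the $\boldsymbol\lambda$ update there is similar to $(1-\epsilon)\boldsymbol I+\epsilon\boldsymbol N(\boldsymbol V)$.*

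*Proof:* By (3)–(5), at a fixed point the marginal of $x_i$ under $q_{ij}$ has precision and linear coefficient

$$
a_{ij}-\frac{\alpha^2R_{ij}^2}{a_{ji}}=\sum_{l\in\partial i}\lambda_{il},\qquad
b_{ij}-\frac{\alpha R_{ij}b_{ji}}{a_{ji}}=\sum_{l\in\partial i}\eta_{il}.
$$

These do not depend on $j$, and we call them $1/v_i$ and $m_i/v_i$. Thus the marginals are consistent, and $\boldsymbol V_{ij}^{-1}$ is the matrix in (5). Summing (3) over $j\in\partial i$ gives

$$
\sum_{j\in\partial i}a_{ij}=\alpha+\frac{n_i-\alpha}{v_i},\qquad
\sum_{j\in\partial i}b_{ij}=\alpha h_i+\frac{(n_i-\alpha)m_i}{v_i}.
$$

Hence both derivatives in (9) vanish. Summing the mean equations $a_{ij}m_i+\alpha R_{ij}m_j=b_{ij}$ over $j\in\partial i$ gives $\boldsymbol Q\boldsymbol m=\boldsymbol h$, so the point is stationary.

The linearized $\boldsymbol\lambda$ update is

$$
\dot\lambda_{ij}^{new}=(1-\epsilon)\dot\lambda_{ij}+\epsilon\Big(\frac{\alpha R_{ij}}{a_{ji}}\Big)^2\Big(\frac1\alpha\sum_{k\in\partial j}\dot\lambda_{jk}-\dot\lambda_{ji}\Big).
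$$

Inverting the matrix in (5) shows that $(\alpha R_{ij}/a_{ji})^2=(v_{ij}/v_i)^2=c_{ij}^2v_j/v_i$. In the coordinates $y_{ij}=v_i\dot\lambda_{ij}$, the map is therefore $(1-\epsilon)\boldsymbol I+\epsilon\boldsymbol N(\boldsymbol V)$. □

### 4.2 Positive Definiteness and Local Minima

The following theorem holds at every $\boldsymbol V$, stationary or not. Its proof uses only (1), (8) and (9).

**Theorem 2.** (Cseke & Heskes, 2011, Section 4.2) *If $\boldsymbol N(\boldsymbol V)$ has no eigenvalue in $[1,\infty)$, then the Hessian of $F_\alpha$ is positive definite at $\boldsymbol V$.*

*Proof:* We first show that wherever the Hessian of $f$ is singular, $\boldsymbol N$ has the eigenvalue $1$. Let $\dot{\boldsymbol V}\ne\boldsymbol0$ be a null vector, that is, a direction in which all the expressions in (9) have derivative zero. The derivative of $\boldsymbol V_{ij}^{-1}$ in this direction is $-\boldsymbol Z_{ij}$, where

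$$
\dot{\boldsymbol V}_{ij}=\boldsymbol V_{ij}\boldsymbol Z_{ij}\boldsymbol V_{ij}. \tag{10}
$$

By the first expression in (9), $\boldsymbol Z_{ij}$ is diagonal, say $\boldsymbol Z_{ij}=\operatorname{diag}(z_{ij},z_{ji})$. Put $\xi_i=\dot v_i/v_i$ and $y_{ij}=\xi_i-v_iz_{ij}$. The second expression in (9) then gives

$$
\xi_i=\frac1\alpha\sum_{j\in\partial i}y_{ij}.
$$

The $(i,i)$ entry of (10) reads $\dot v_i=v_i^2z_{ij}+v_{ij}^2z_{ji}$. Dividing by $v_i$, we find

$$
y_{ij}=c_{ij}^2\,v_jz_{ji}=c_{ij}^2(\xi_j-y_{ji})=[\boldsymbol N\boldsymbol y]_{ij}.
$$

If $\boldsymbol y$ were zero, then all $\xi_i$, all $z_{ij}$ and hence $\dot{\boldsymbol V}$ would vanish. So $1$ is an eigenvalue of $\boldsymbol N$.

Now, as in Watanabe and Fukumizu (2009), let $\boldsymbol V(t)$ have variances $v_i$ and covariances $tv_{ij}$, for $t\in[0,1]$. By assumption, $\boldsymbol N(\boldsymbol V(t))=t^2\boldsymbol N(\boldsymbol V)$ never has the eigenvalue $1$, so the Hessian of $f$ is non-singular along this path. At $t=0$ it is diagonal, with positive entries $1/v_i^2$ and $2/(\alpha v_iv_j)$. Its smallest eigenvalue is continuous in $t$ and never zero, so it is positive at $t=1$. □

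**Property 2.** *For any $\epsilon\in(0,1]$, every stable fixed point of (4) gives a strict local minimum of $F_\alpha$.*

*Proof:* The $\boldsymbol\lambda$ update does not involve $\boldsymbol\eta$, so the Jacobian of (4) is block triangular. By Lemma 1, an eigenvalue $\beta\ge1$ of $\boldsymbol N(\boldsymbol V)$ would give it the eigenvalue $1-\epsilon+\epsilon\beta\ge1$, contrary to stability. The point is thus stationary by Lemma 1 and has a positive definite Hessian by Theorem 2. □

Cseke and Heskes (2011, Property 3) state this result for the function $F^c_\alpha$ obtained by minimizing $F_\alpha$ over the $v_{ij}$. That form follows as well. The Hessian in the $v_{ij}$ alone is everywhere diagonal and positive, so the minimizing $v_{ij}$ are unique and, by the implicit function theorem, continuous in the variances. A local minimum of $F_\alpha$ is therefore also one of $F^c_\alpha$.

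## 5. Conclusions

The boundedness theorem follows from inequalities (6) and (7). In the critical case, a weakest correlation $c$ close to one allows variances of order $1/(1-c)$. This lowers $f$ by about $n\log\frac1{1-c}$, while the edge terms raise it by about $B\log\frac1{1-c}$, and the theorem compares these two coefficients.

The stability theorem follows from the observation that a null vector of the Hessian is, after a linear change of variables, a fixed vector of the linearized message updates. Neither proof needs the explicit formula for the optimal edge covariances.

## Appendix A. Two Properties of Non-negative Matrices

The following facts are part of Perron–Frobenius theory (e.g., Horn & Johnson, 1985, Chapter 8). For symmetric matrices the usual proof takes only a few lines.

**Lemma A1.** *For a connected graph with $n\ge2$, the eigenvalue $\rho$ of $|\boldsymbol R|$ has a unit eigenvector with positive entries, and $0\le\lambda_{max}(|\boldsymbol R|_e)<\rho$ for every edge $e$.*

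*Proof:* For a symmetric matrix with non-negative entries, replacing a vector by its entrywise absolute value does not decrease the quadratic form. The largest eigenvalue is therefore non-negative and has a non-negative unit eigenvector. A non-negative eigenvector of $|\boldsymbol R|$ that vanishes at a node also vanishes at its neighbors, so by connectedness it has no zero entry.

Let $\boldsymbol w$ be a non-negative unit eigenvector for $\lambda_{max}(|\boldsymbol R|_e)$. Then

$$
\lambda_{max}(|\boldsymbol R|_e)=\boldsymbol w^T|\boldsymbol R|_e\boldsymbol w\le\boldsymbol w^T|\boldsymbol R|\boldsymbol w\le\rho.
$$

If the second inequality is an equality, then $\boldsymbol w$ is an eigenvector of $|\boldsymbol R|$. Its entries are then positive, and the first inequality is strict. □
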